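# Sharp risk bounds for ELBO maximization in probabilistic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the tempered Evidence Lower Bound (ELBO) over the number of components in probabilistic PCA is known to give a Rényi risk $O(dk\log(nd)/n)$, where $n$ is the sample size, $d$ the dimension and $k$ the true rank. We determine how far this bound can be improved, for Gaussian priors, Gaussian approximations with independent columns, known noise variance and loadings of bounded spectral norm. With a fixed prior variance and uniform model weights, the logarithm is real. If $k\ge2$ and the bound tends to zero, the worst-case risk is equivalent to $d(k-1)\log(nd)/(4n)$, while the approximation in the true model has worst-case risk of order $dk/n$. With a prior variance equal to a large constant times $(nd)^{-1/2}$, the same procedure attains the minimax rate $dk/n$ for all ranks at once, provided $n/d$ exceeds a constant. For uniform weights, $k\ge2$ and $d/n\to0$, no other order of variance does so. At this variance, the prior mass condition cannot certify a rate better than $k\sqrt{d/n}$.

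## 1. Introduction

A variational Bayes algorithm returns an approximate posterior together with a lower bound on the evidence, and this bound is routinely used to compare models. Chérief-Abdellatif (2019) justified the practice with an oracle inequality, building on Alquier and Ridgway (2020). The selected approximation inherits any rate that a prior mass condition gives for the true model, up to a term involving the model weights. In probabilistic Principal Component Analysis (PCA), the resulting rate is $dk\log(nd)/n$. Zhang and Gao (2020) and Ohn and Lin (2024) developed related general theories. These results compare upper bounds. They do not say whether the selected approximation is really as accurate as the one in the true model, nor whether it can reach the minimax rate $dk/n$.

Several works bear on these questions. In a single model, Khribch and Alquier (2024) remove logarithmic factors by the localization method of Catoni (2007), under conditions linking the variational set to a localized prior. Zhang and Gao (2020) remove a logarithm in the Gaussian sequence model by rescaling the prior. Gao and Zhou (2015) construct a prior whose exact posterior is rate-optimal in sparse PCA, with spikes bounded away from zero. In the other direction, Zhang and Yang (2024) show that the ELBO behaves like BIC in regular models, and Yang (2005) shows that consistent selection conflicts with minimax estimation in regression. Some loss is therefore to be expected. But probabilistic PCA is singular, and our least favourable parameters approach its singularities. Drton, McCormack and Windisch (2026) give the asymptotics of its marginal likelihood for a fixed dimension and a fixed true distribution. A worst-case risk requires estimates that are uniform in both.

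In this paper, we compute the worst-case risk of the procedure of Chérief-Abdellatif (2019) over loadings of bounded spectral norm. For a fixed prior, uniform weights and $k\ge 2$, we obtain the exact asymptotic constant whenever the known bound tends to zero, and we show that the whole logarithm is due to selection. We then show that changing the prior variance, or the model weights, removes it as soon as $n/d$ is large enough. No eigengap or lower bound on the spikes is needed. The main idea is that the entropy of a mean-field approximation, although of logarithmic size, is controlled by a Lipschitz function of the covariance matrix. It therefore nearly cancels when the estimator is compared with the truth.

Section 2 describes the procedure. Section 3 states the upper and lower bounds, and Section 4 applies them to the choice of the prior. The proofs are in the appendices.

## 2. Framework

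We observe i.i.d. vectors $X_1,\dots,X_n$ in $\mathbb R^d$, $d\ge2$, with distribution $P_{W_0}$, where
$$P_W=\mathcal N(0,WW^T+I_d).$$
A known noise variance $\sigma^2$ reduces to this case by rescaling. For $K=1,\dots,d$, model $K$ consists of the matrices $W\in\mathbb R^{d\times K}$, with columns $w_1,\dots,w_K$. Its prior is $\Pi_K=\mathcal N(0,s^2I_d)^{\otimes K}$. Its variational set $\mathcal F_K$ consists of the products $\bigotimes_{j\le K}\mathcal N(\mu_j,V_j)$ with $V_j$ positive definite.

Fix $\alpha\in(0,1)$ and let $\ell_n$ be the log-likelihood. The variational approximation $\hat\rho_K$ maximizes
$$\mathrm{ELBO}_K(\rho)=\alpha\int\ell_n\,d\rho-\mathrm{KL}(\rho,\Pi_K)$$
over $\mathcal F_K$. A maximizer exists because $\ell_n\le0$, the ELBO is continuous in the parameters, and the Kullback–Leibler term has compact sublevel sets. Given model weights $\pi_K>0$, the selected model is
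$$\hat K\in\arg\max_K\big\{\mathrm{ELBO}_K(\hat\rho_K)-\log(1/\pi_K)\big\}.$$
Ties are broken in any measurable way. Unless stated otherwise, $\pi_K\propto e^{-\gamma dK/2}$ for some $\gamma\in\mathbb R$. The uniform weights of Chérief-Abdellatif (2019) correspond to $\gamma=0$.

Fix $B>0$ and let $\mathcal W_k=\{W_0\in\mathbb R^{d\times k}:\|W_0\|_2\le B\}$ for $1\le k\le d$. With $D_\alpha$ the Rényi divergence, the worst-case risks of the selected approximation and of the approximation in the true model are
$$\mathcal R(k)=\sup_{W_0\in\mathcal W_k}\mathbb E\int D_\alpha(P_W,P_{W_0})\,\hat\rho_{\hat K}(dW),\qquad 
\mathcal R^\circ(k)=\sup_{W_0\in\mathcal W_k}\mathbb E\int D_\alpha(P_W,P_{W_0})\,\hat\rho_{k}(dW).$$

The prior enters our results through
$$a=s^2\sqrt{nd},\qquad \beta=\gamma+\log a,\qquad \theta=1+1/a .$$
One may think of $\beta d/2$ as the price the criterion charges for a weak component, and of $\theta$ as the strength of the shrinkage. The letters $c,C,C_0,\dots$ denote positive constants that depend only on $(\alpha,B)$, as do the constants implied by $\asymp$.

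## 3. Risk of the ELBO criterion

We begin with the upper bounds.

**Theorem 1.** *There are constants $C_0$ and $C$ such that the following holds for $n\ge C_0d$, $1\le k\le d$ and $s>0$.*

*(i) $\mathcal R^\circ(k)\le C\theta^2dk/n$.*

*(ii) Suppose $\beta\ge C_0$, and put $r=(\beta+\theta^2)dk/n$. Then $\mathcal R(k)\le Cr$, and also*
$$\mathcal R(k)\le\frac{d(k-1)\beta}{2n}+C\big(\theta\sqrt\beta+\theta^2\big)\frac{dk}{n}+Cr^{3/2}.$$

Under the assumptions of (ii), the proof gives the same bound $Cr$ for the squared Frobenius risk of $WW^T$ with entries clipped to $[-B^2,B^2]$. This is the second loss considered by Chérief-Abdellatif (2019).

The next theorem shows that the leading term in (ii) is attained.

**Theorem 2.** *Suppose $\beta>0$, and put $\xi=\theta\beta^{-1/2}+(d\beta/n)^{1/2}$. Then, for $1\le k\le d$,*
$$\mathcal R(k)\ge\frac{d\beta}{2n}\big(k-1-Ck\sqrt\xi\big).$$
*This remains true for any weights with $\pi_K\le\pi_1e^{-\gamma d(K-1)/2}$ for all $K$. It also remains true for any variational sets in which maximizers exist, provided that $\mathcal F_1$ contains the distributions $\mathcal N(\mu,tI_d)$, $t>0$.*

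In particular, the lower bound holds for exact tempered posteriors selected by their marginal likelihood. A richer variational set is therefore no remedy.

The example behind Theorem 2 has $k$ equal spikes just below $\sqrt{2\beta d/(\alpha n)}$. For large $\beta$, these are far above the noise level $\sqrt{d/n}$. Yet when $\xi$ is small, the criterion keeps only a small fraction of them beyond the first. The first is free because the smallest model has one column, which explains the factor $k-1$.

Decreasing $s$ lowers $\beta$, but eventually creates a bias.

**Theorem 3.** *For $n\ge d$, $1\le k\le d$, $s>0$ and arbitrary weights,*
$$\min\{\mathcal R(k),\mathcal R^\circ(k)\}\ge ck\min\{1,\theta^2d/n\}.$$
*Moreover, every data-dependent distribution on loading matrices has worst-case risk at least $c\,dk/n$ over $\mathcal W_k$.*

The last assertion is a standard minimax bound, which we prove for completeness. Together, the three theorems give the order of both risks.

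**Corollary 4.** *For $C_0$ large enough, if $2\le k\le d$, $\beta\ge C_0$ and $n\ge C_0d(\beta+\theta^2)$, then*
$$\mathcal R^\circ(k)\asymp\theta^2\,\frac{dk}n,\qquad\mathcal R(k)\asymp(\beta+\theta^2)\,\frac{dk}n .$$

## 4. Application to the choice of the prior

Consider first the procedure as originally proposed.

**Corollary 5.** *Let $s$ be fixed and the weights uniform. Along any sequence with $2\le k\le d$ and $dk\log(nd)/n\to0$,*
$$\mathcal R(k)=(1+o(1))\,\frac{d(k-1)\log(nd)}{4n},\qquad\mathcal R^\circ(k)\asymp\frac{dk}n .$$

Thus the known rate cannot be improved for this procedure, and not knowing the rank costs a factor of order $\log(nd)$. The leading constant depends on none of $\alpha$, $s$ and $B$. For fixed $d$, it agrees with the price $(d/4)\log n$ of a superfluous component under pure noise, which follows from the learning coefficients of Drton, McCormack and Windisch (2026).

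The cost can be avoided without changing the algorithm.

**Corollary 6.** *(i) Take either uniform weights and $s^2=e^{C_0}(nd)^{-1/2}$, or any $s^2\ge(nd)^{-1/2}$ and $\gamma=C_0-\log(s^2\sqrt{nd})$. Then, for $n\ge C_0d$,*
$$\mathcal R(k)\le C\,\frac{dk}n\qquad\text{for every }k=1,\dots,d.$$

*(ii) Conversely, consider nonincreasing weights and a sequence with $2\le k\le d$ and $d/n\to0$. If $\mathcal R(k)=O(dk/n)$, then $s^2\sqrt{nd}$ stays bounded away from zero and infinity.*

For fixed $s$ and large $n$, the second choice in (i) has $\gamma<0$, so the weights reward complexity. With the first choice, the prior acts as a nuclear norm penalty on $WW^T$ at the level $\sqrt{d/n}$. This matches the usual tuning of such penalties at the spectral norm of the noise (Koltchinskii, Lounici and Tsybakov, 2011).

The first choice lies outside the prior mass theory. The assumption of Chérief-Abdellatif (2019) asks for a number $r_n$ and a distribution $\rho\in\mathcal F_k$ such that
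$$\int\mathrm{KL}(P_{W_0},P_W)\,\rho(dW)\le r_n,\qquad\mathrm{KL}(\rho,\Pi_k)\le nr_n. \tag{4.1}$$

**Proposition 7.** *Let $W_0$ have $k$ singular values equal to $B$. If some distribution $\rho$ on $\mathbb R^{d\times k}$ satisfies (4.1), then*
$$r_n\ge ck\min\{1,a^{-1}\sqrt{d/n}\}-dk/n .$$

When $a\asymp1$ and $d/n$ is small, this forces $r_n\ge ck\sqrt{d/n}$. For instance, take $k=d$ and $n=d^3$. Then (4.1) fails for every sequence $r_n\to0$, while the risk in Corollary 6 is $O(1/d)$.

## Discussion

In probabilistic PCA, the logarithm in the oracle inequality is unnecessary for the true model and unavoidable for selection with a fixed Gaussian prior and uniform weights. It disappears once the price of a component is brought down to order $d$.

Our results concern global maximizers of the ELBO and a known noise variance. The tuning constant $C_0$ depends on $\alpha$ and $B$, and we have not optimized it. We give no upper bound for the selected approximation when $\beta<C_0$. Finally, although Theorem 2 covers exact tempered posteriors, the proof of Theorem 1 uses the independence of the columns and does not cover them.

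## Appendix A. Preliminary results.

**Notation.** Put $\epsilon=\sqrt{d/n}$ and $b=1+B^2$. For a loading matrix $W$, let
$$M=WW^T,\qquad\Sigma=I+M,\qquad\Omega=\Sigma^{-1},\qquad Q=I-\Omega=\Omega M.$$
The index $0$ refers to $W_0$. Write $M_0=\sum_j\lambda_ju_ju_j^T$, with orthonormal $u_j$ and $\lambda_1\ge\lambda_2\ge\cdots$. We use four losses:
$$Y=\|M-M_0\|_F,\quad Z=\|\Omega-\Omega_0\|_F,\quad L=\mathrm{KL}(P_{W_0},P_W),\quad D=D_\alpha(P_W,P_{W_0}).$$
Let $S=n^{-1}\sum_iX_iX_i^T$, $\delta=\|S-\Sigma_0\|_2$ and $\Delta=1+\delta/\epsilon$. The symbol $\mathbb E$ integrates over the data. The symbol $\mathrm E$ integrates over $W$, under the distribution being discussed, with the data fixed.

**Gaussian facts.** For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=v\sqrt d$ gives
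$$\mathbb P\big(\Delta>b(2+v)^2\big)\le2e^{-dv^2/2}\quad(v>0),\qquad\text{and hence}\quad\mathbb E\Delta^4\le C. \tag{A.1}$$

If the coordinates of $F$ are polynomials of degree at most two in Gaussian variables, hypercontractivity (Janson, 1997, Chapter 5) and Minkowski's inequality give
$$\mathrm E|F|^4\le81(\mathrm E|F|^2)^2. \tag{A.2}$$

Let $w\sim\mathcal N(\mu,V)$, $t=\operatorname{tr}V$ and $m=\mathrm E|w|^2=|\mu|^2+t$. Then $\mathrm E|w|^4=m^2+2\|V\|_F^2+4\mu^TV\mu\le3m^2$. Consequently,
$$\mathrm E\|ww^T-\mathrm Eww^T\|_F^2=t(t+2|\mu|^2)+\|V\|_F^2+2\mu^TV\mu\in[mt,\,4mt]. \tag{A.3}$$

**Lemma 8.** *For every $W$,*
$$\frac{Z^2}4\le L\le\frac{Y^2}4,\qquad\frac{\alpha Z^2}4\le D\le\frac{\alpha L}{1-\alpha},\qquad D\le\alpha L+CY^3.$$
*If $g$ is nondecreasing and $\Lambda$-Lipschitz on $[0,\infty)$, with $g(0)=0$, then*
$$\operatorname{tr}g(M)\ge\operatorname{tr}g(M_0)-\Lambda b^2\sqrt k\,Z. \tag{A.4}$$

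*Proof.* Let $f=-\log\det$. In the Frobenius norm, its Hessian is at least $1$ on $\{0\prec A\preceq I\}$ and at most $1$ on $\{A\succeq I\}$. The quantity $2L$ is the Bregman divergence of $f$ at $\Omega$ based at $\Omega_0$, and also at $\Sigma_0$ based at $\Sigma$. This gives the bounds on $L$. The lower bound on $D$ follows from
$$2(1-\alpha)D=\alpha f(\Omega)+(1-\alpha)f(\Omega_0)-f\big(\alpha\Omega+(1-\alpha)\Omega_0\big).$$
Also $D=\frac\alpha{1-\alpha}D_{1-\alpha}(P_{W_0},P_W)\le\frac{\alpha}{1-\alpha}L$ (van Erven and Harremoës, 2014).

Let $1+z_i$ be the eigenvalues of $\Omega^{1/2}\Sigma_0\Omega^{1/2}$. Then $\sum z_i^2\le Y^2$, and
$$2L=\sum_i\{z_i-\log(1+z_i)\},\qquad2(1-\alpha)D=\sum_i\{\log(1+\alpha z_i)-\alpha\log(1+z_i)\}.$$
For $Y\le1/2$, Taylor's formula gives $|D-\alpha L|\le CY^3$. For $Y>1/2$, we have $D\le CY^2\le 2CY^3$.

Let $q_j$ and $q_j^0$ be the decreasingly ordered eigenvalues of $Q$ and $Q_0$. The Hoffman–Wielandt inequality gives $\sum(q_j-q_j^0)^2\le Z^2$. If $\lambda_j(M)<\lambda_j$, then $\lambda_j-\lambda_j(M)\le b^2(q_j^0-q_j)$. Summing over $j\le k$ proves (A.4). ∎

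**The criterion.** Let $\rho$ be a distribution on $\mathbb R^{d\times K}$ with $\mathrm{KL}(\rho,\Pi_K)<\infty$. It has a finite second moment and a finite differential entropy $\mathrm{Ent}(\rho)$. Define
$$x(\rho)=\frac{2\alpha}{\epsilon^2}\mathrm EL,\qquad H(\rho)=\frac2d\mathrm{Ent}(\rho)-K\log\frac{2\pi\epsilon}d,\qquad T(\rho)=\frac{\mathrm E\operatorname{tr}M}{a\epsilon}-H(\rho).$$
The procedure minimizes
$$J(\rho)=\frac2d\{\alpha\ell_n(W_0)-\mathrm{ELBO}_K(\rho)\}+\gamma K$$
over $K$ and $\rho\in\mathcal F_K$. We have $s^2=a\epsilon/d$ and $\ell_n(W_0)-\ell_n(W)=nL+\frac n2\operatorname{tr}[(S-\Sigma_0)(\Omega-\Omega_0)]$. Therefore
$$J=x+N+\beta K+T,\qquad N=\frac\alpha{\epsilon^2}\mathrm E\operatorname{tr}[(S-\Sigma_0)(\Omega-\Omega_0)]. \tag{A.5}$$
The matrix $\Omega-\Omega_0$ has rank at most $K+k$. We bound $N$ by trace duality, as in the analysis of rank penalties by Bunea, She and Wegkamp (2011). With Lemma 8, this gives
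$$\mathrm EZ\le\epsilon\sqrt{2x/\alpha},\qquad|N|\le\Delta\sqrt{2(K+k)x}. \tag{A.6}$$
For $\rho\in\mathcal F_K$ and $t_j=\operatorname{tr}V_j$, the arithmetic–geometric mean inequality gives
$$H(\rho)\le K+\sum_j\log(t_j/\epsilon), \tag{A.7}$$
with equality when each $V_j$ is a multiple of $I$. Finally, put
$$h(\lambda)=\frac\lambda{a\epsilon}+\log\Big(1+\frac\lambda\epsilon\Big),\qquad T_0=\operatorname{tr}h(M_0),\qquad G=\log\det(I+M/\epsilon).$$
The function $h$ is $(\theta/\epsilon)$-Lipschitz. The quantity $T_0$ may be large, but it will cancel in every comparison.

**Lemma 9.** *For $1\le K\le k$, let $\rho_K^*=\bigotimes_{j\le K}\mathcal N(\sqrt{\lambda_j}u_j,\,t_jI/d)$ with $t_j=\epsilon^2/(\epsilon+\lambda_j)$. Then*
$$T(\rho_K^*)\le T_0+K/a,\qquad x(\rho_K^*)\le\frac\alpha{2\epsilon^2}\sum_{j>K}\lambda_j^2+3K.$$

*Proof.* By equality in (A.7), $T=\sum_{j\le K}\{h(\lambda_j)+t_j/(a\epsilon)-1\}$, and $t_j\le\epsilon$. Next,
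$$\mathrm EM-M_0=\tau I-\sum_{j>K}\lambda_ju_ju_j^T,\qquad 0\le\tau\le K\epsilon/d.$$
The squared Frobenius norm of this matrix is at most $\sum_{j>K}\lambda_j^2+K\epsilon^2$. By (A.3), each column adds at most $4\epsilon^2$ to the variance of $M$. We conclude with $L\le Y^2/4$. ∎

**Lemma 10.** *Every distribution $\rho$ on $\mathbb R^{d\times K}$ with $\mathrm{KL}(\rho,\Pi_K)<\infty$ satisfies*
$$T(\rho)\ge T_0-4G_0-C\big(K+k+\epsilon^2x+\sqrt{Kx}+\theta\sqrt{kx}\big).$$

*Proof.* Let $A_j=\epsilon I+\sum_{i<j}w_iw_i^T$ and $\kappa=\pi^{-d/2}\Gamma(d)/\Gamma(d/2)$. Integrating the columns from last to first shows that
$$p(W)=\prod_{j\le K}\kappa\,(\det A_j)^{-1/2}\,(1+w_j^TA_j^{-1}w_j)^{-d}$$
is a probability density. The ratio $\Gamma(d)/\Gamma(d/2)$ is the moment of order $d/2$ of a Gamma$(d/2)$ variable, so Jensen's inequality gives $\kappa\ge(d/2\pi)^{d/2}$. Moreover, $\prod_j(1+w_j^TA_j^{-1}w_j)=e^G$ and $\log\det A_j\le d\log\epsilon+G$. Hence $\mathrm{Ent}(\rho)\le-\mathrm E\log p$ yields
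$$H(\rho)\le(2+K/d)\,\mathrm EG\le3\,\mathrm EG.$$

Since $\operatorname{tr}(\Sigma_0\Omega)\ge\operatorname{tr}\Omega\ge d-K$, we have $\log\det\Sigma\le2L+K+k\log b$. Also $1+\lambda_j(M)/\epsilon\le(1+\lambda_j(M))(1+q_j/\epsilon)$ and $q_j^0\le\lambda_j$. By the Hoffman–Wielandt inequality,
$$G\le\log\det\Sigma+\sum_{j\le K}\log(1+q_j/\epsilon)\le2L+K+k\log b+G_0+\sqrt K\,Z/\epsilon.$$
Finally, (A.4) gives $\operatorname{tr}M/(a\epsilon)\ge T_0-G_0-b^2\sqrt kZ/(a\epsilon)$. Integrate and use (A.6). ∎

**Lemma 11.** *For every $K$ and every orthogonal projection $P$, under $\hat\rho_K$,*
$$\alpha n\,\mathrm E\operatorname{tr}[P(I-\Omega S)Q]+s^{-2}\,\mathrm E\operatorname{tr}(PM)=K\operatorname{tr}P.$$

*Proof.* For $|\tau|<1$, the map $W\mapsto(I+\tau P)W$ preserves $\mathcal F_K$ and adds $K\operatorname{tr}(P)\log(1+\tau)$ to the entropy. At $\tau=0$, the derivative of $M$ is $PM+MP$, and that of $-\ell_n$ is $n\operatorname{tr}[P(\Omega-\Omega S\Omega)M]$. The derivatives are polynomially bounded in $W$, so we may differentiate under the integral. The identity says that the derivative of the ELBO vanishes. ∎

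## Appendix B. Proof of Theorem 1.

The term $G_0$ in Lemma 10 can be of order $k\log(n/d)$. The next lemma removes it by using the independence of the columns.

**Lemma 12.** *Every $\rho\in\mathcal F_K$ satisfies*
$$T(\rho)\ge T_0-K-\frac2\epsilon\sqrt{K\,\mathrm EY^2}-C\theta\sqrt{kx}.$$

*Proof.* Let $m_j=\mathrm E|w_j|^2\ge t_j$ and $y_j=\sqrt{m_jt_j}/\epsilon$. Independence and (A.3) give $\sum_jy_j^2\le\mathrm EY^2/\epsilon^2$. Furthermore,
$$\frac{t_j}\epsilon\Big(1+\frac{m_j}\epsilon\Big)\le y_j+y_j^2\le e^{2y_j}.$$
By Jensen's inequality and then Hadamard's inequality,
$$\sum_j\log(1+m_j/\epsilon)\ge\mathrm E\sum_j\log(1+|w_j|^2/\epsilon)\ge\mathrm E\log\det(I_K+W^TW/\epsilon)=\mathrm EG.$$
So (A.7) gives $H\le K+2\sum_jy_j-\mathrm EG$, that is,
$$T\ge\mathrm E\operatorname{tr}h(M)-K-2\sum_jy_j.$$
Apply the Cauchy–Schwarz inequality, (A.4) with $g=h$, and (A.6). ∎

To use Lemma 12, we must bound $\mathrm EY^2$ by $\mathrm EL$. No such bound holds on all of $\mathcal F_K$, because $L$ grows only logarithmically in $W$. It does hold at a maximizer.

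**Lemma 13.** *If $n\ge C_0d$ and $\delta\le1$, then $\mathrm EY^2\le C\,\mathrm EL$ under $\hat\rho_K$, for every $K$.*

*Proof.* We have $\|S\|_2\le b+1$, and $\epsilon$ is as small as we wish.

*Step 1: $\mathrm E\Omega\succeq c_*I$, with $c_*=(2b+4)^{-2}$.* Let $v$ be a unit vector and $\omega=\mathrm Ev^T\Omega v\le1$. Apply Lemma 11 with $P=vv^T$. Since $|Qv|\le1$ and $|\Omega v|^2\le v^T\Omega v$,
$$1-\omega\le\frac K{\alpha n}+\mathrm Ev^T\Omega SQv\le\frac12+(b+1)\sqrt\omega .$$
Thus $(b+2)\sqrt\omega\ge1/2$.

*Step 2: $m_*:=\max_j\mathrm E|w_j|^2\le C$.* Suppose $m_j=\mathrm E|w_j|^2>1$. The matrix $\Omega_{-j}=(\Sigma-w_jw_j^T)^{-1}$ is independent of $w_j$, and $\Omega\preceq\Omega_{-j}\preceq I$. Put $\zeta=w_j^T\Omega_{-j}w_j\le|w_j|^2$. Up to terms that do not involve $w_j$,
$$-\frac2n\ell_n(W)=\log(1+\zeta)-\frac{w_j^T\Omega_{-j}S\,\Omega_{-j}w_j}{1+\zeta},$$
and the fraction lies in $[0,b+1]$.

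Replace $w_j$ by $w_j/\sqrt{m_j}$. The Kullback–Leibler term increases by at most $\frac d2\log m_j$, and the new value of $\mathrm E\log(1+\zeta)$ is at most $\log2$. The optimality of $\hat\rho_K$ therefore implies
$$\mathrm E\log(1+\zeta)\le b+2+(\epsilon^2/\alpha)\log m_j.$$

On the other hand, concavity gives $\log(1+\zeta)\ge\zeta|w_j|^{-2}\log(1+|w_j|^2)$, and Step 1 gives $\mathrm E[\zeta\mid w_j]\ge c_*|w_j|^2$. By the Paley–Zygmund inequality, $|w_j|^2\ge m_j/2$ with probability at least $1/12$. Hence
$$\mathrm E\log(1+\zeta)\ge\frac{c_*}{12}\log(m_j/2).$$
The two bounds give $m_j\le C$ once $\epsilon^2\le\alpha c_*/24$.

*Step 3: $R:=\|\mathrm EM\|_2\le C$.* Put $U_j=w_jw_j^T-\mathrm Ew_jw_j^T$ and $U=\sum_jU_j$. The Cauchy–Schwarz inequality gives $\mathrm E[|w_j|^2(v^Tw_j)^2]\le3m_j\mathrm E(v^Tw_j)^2$ for every $v$. It follows that
$$\mathrm EU^2=\sum_j\mathrm EU_j^2\preceq3m_*\,\mathrm EM. \tag{B.1}$$
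Let $v$ be a unit top eigenvector of $\mathrm EM$. Then $Rv=Mv-Uv$, so
$$R\,v^T\Omega v=v^TQv-v^T\Omega Uv\le1+|Uv|.$$
Integrating gives $c_*R\le1+\sqrt{3m_*R}$, and so $R\le C$.

*Step 4: conclusion.* The $U_j$ are independent and centred, and $\operatorname{tr}(U_iU_jU_iU_j)\le\operatorname{tr}(U_i^2U_j^2)$. Therefore
$$\mathrm E\operatorname{tr}U^4\le\sum_j\mathrm E\|U_j\|_F^4+3\operatorname{tr}[(\mathrm EU^2)^2].$$
By (A.2) and (A.3), $\mathrm E\|U_j\|_F^4\le324\,m_*^2\,\mathrm E\|U_j\|_F^2$. By (B.1), $\operatorname{tr}[(\mathrm EU^2)^2]\le3m_*R\,\mathrm E\|U\|_F^2$. So $\mathrm E\operatorname{tr}U^4\le C\,\mathrm E\|U\|_F^2$.

Now $\|\mathrm EM-M_0\|_2\le C$ and $\mathrm EY^2=\|\mathrm EM-M_0\|_F^2+\mathrm E\|U\|_F^2$. The triangle inequality for the Schatten 4-norm then gives
$$\mathrm E\|(M-M_0)^2\|_F^2\le C\,\mathrm EY^2.$$
Finally, $M-M_0=\Sigma(\Omega_0-\Omega)\Sigma_0$. Taking the inner product with $M-M_0$,
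$$Y^2\le bZ\,\|(M-M_0)\Sigma\|_F\le bZ\big(bY+\|(M-M_0)^2\|_F\big).$$
Hence $\mathrm EY^2\le C\sqrt{\mathrm EZ^2\,\mathrm EY^2}$, and $Z^2\le4L$ completes the proof. ∎

*Proof of Theorem 1.* Write $x=x(\hat\rho_K)$. If $\delta\le1$, we bound $T(\hat\rho_K)$ by Lemmas 12 and 13. If $\delta>1$, we use Lemma 10 and note that $G_0\le kB^2/\epsilon\le kB^2\Delta$. In both cases, (A.5) and (A.6) give
$$J(\hat\rho_K)\ge T_0+\beta K+(1-C\epsilon^2)x-C\big\{K+\Delta k+\Delta\sqrt{Kx}+(\Delta+\theta)\sqrt{kx}\big\}.$$
Lemma 9 and (A.6) give $J(\rho_k^*)\le T_0+\beta k+Ck(\Delta+\theta)$. For $K=k$ and for $K=\hat K$, we have $J(\hat\rho_K)\le J(\rho_k^*)$. Thus
$$(1-C\epsilon^2)x+\beta K\le\beta k+C\big\{K+\Delta\sqrt{Kx}+(\Delta+\theta)(k+\sqrt{kx})\big\}. \tag{B.2}$$
For small $\epsilon$, Young's inequality turns this into
$$x/2+(\beta-C_1\Delta^2)K\le\beta k+C_1k(\Delta^2+\theta^2). \tag{B.3}$$
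By Lemma 8, we always have $\mathrm ED\le C\epsilon^2x$.

(i) For $K=k$, (B.3) gives $x\le Ck(\Delta^2+\theta^2)$. Take expectations using (A.1).

(ii) Let $K=\hat K$ and $\mathcal G=\{2C_1\Delta^2\le\beta\}$. If $C_0$ is large, (A.1) gives $\mathbb P(\mathcal G^c)\le2e^{-d}$. On $\mathcal G^c$, (B.3) gives $x\le C(d\Delta^2+k\theta^2)$. Therefore
$$\mathbb E[x\mathbf 1_{\mathcal G^c}]\le C(de^{-d/2}+k\theta^2)\le Ck\theta^2. \tag{B.4}$$
On $\mathcal G$, (B.3) gives
$$x+\beta\hat K\le Ck(\beta+\theta^2). \tag{B.5}$$
Together, these prove $\epsilon^2\mathbb Ex\le Cr$, and so $\mathcal R(k)\le Cr$.

For the refined bound, insert (B.5) into the error terms of (B.2) and use $\hat K\ge1$. On $\mathcal G$, this gives
$$x\le\beta(k-1)+Ck\Delta\big(\theta\sqrt\beta+\theta^2\big)+Cr.$$
On $\mathcal G\cap\{\delta\le1\}$, Lemma 8, (A.2), Lemma 13 and (B.5) give
$$\mathrm ED\le\alpha\,\mathrm EL+C(\mathrm EY^2)^{3/2}\le\epsilon^2x/2+Cr^{3/2}.$$
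On $\mathcal G\cap\{\delta>1\}$, we have $\mathrm ED\le Cr$, and this event has probability at most $\mathbb E\delta^2\le C\epsilon^2$. The event $\mathcal G^c$ is handled by (B.4). Since $\epsilon^2r\le r^{3/2}$, adding the three contributions proves (ii). ∎

For the remark after Theorem 1, the clipped Frobenius error is at most $\min(Y,2dB^2)$. By Lemma 13, the event $\{\delta\le1\}$ contributes at most $Cr$ to the risk. The Davidson–Szarek bound with $t=c\sqrt n$ gives $\mathbb P(\delta>1)\le2e^{-c'n}$. So the complement contributes at most $Cd^2e^{-c'n}\le Cr$.

## Appendix C. Proof of Theorem 2.

We may assume that $\xi$ is below a small constant, since otherwise the bound is trivial for large $C$. Then
$$\beta\ge\xi^{-2},\qquad\theta\le\xi\sqrt\beta,\qquad\epsilon^2\beta\le\xi^2.$$
Put $\eta=\sqrt\xi$, $\beta_1=(1-\eta)\beta$ and $\lambda=\epsilon\sqrt{2\beta_1/\alpha}$. Then $\lambda\le C\xi\le B^2$. Take $M_0=\lambda P$, where $P$ is an orthogonal projection of rank $k$.

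Write $K=\hat K$ and $x=x(\hat\rho_{\hat K})$. The assumptions on the weights and on $\mathcal F_1$ imply $J(\hat\rho_{\hat K})\le J(\rho_1^*)$. In particular, the Kullback–Leibler term of $\hat\rho_{\hat K}$ is finite. By Lemma 9 and (A.6),
$$J(\rho_1^*)\le T_0+\beta+(k-1)\beta_1+Ck\Delta\sqrt\beta .$$
Here $G_0\le k\lambda/\epsilon\le Ck\sqrt\beta$. Lemma 10, which holds for any variational set, therefore gives
$$(1-C\epsilon^2)x+\beta K\le\beta+(k-1)\beta_1+C\big\{K+\Delta\sqrt{Kx}+(\Delta+\theta)\sqrt{kx}+k\Delta\sqrt\beta\big\}.$$
Let $\mathcal G=\{C_2\Delta^2\le\beta\}$, with $C_2$ large. On $\mathcal G$, Young's inequality first gives $x+\beta K\le Ck\beta$. Inserting this into the error terms, we obtain
$$x+\beta K\le\beta+(k-1)\beta_1+Ck\Delta\xi\beta. \tag{C.1}$$

The matrix $Q$ has rank at most $K$, and $Q_0=\frac\lambda{1+\lambda}P$. By the Eckart–Young theorem, $Z^2\ge(k-K)_+\lambda^2/(1+\lambda)^2$. Lemma 8 then gives
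$$\min\Big\{x,\ \frac2{\epsilon^2}\mathrm ED\Big\}\ge\frac\alpha{2\epsilon^2}\mathrm EZ^2\ge(k-K)\beta_1-Ck\xi\beta. \tag{C.2}$$
Combining (C.1) and (C.2) yields $(K-1)(\beta-\beta_1)\le Ck\Delta\xi\beta$, that is, $K-1\le Ck\Delta\eta$. Returning to (C.2), we find that on $\mathcal G$,
$$\frac2{\epsilon^2}\mathrm ED\ge\beta\,(k-1-Ck\Delta\eta).$$
Finally, $D\ge0$, $\mathbb E\Delta\le C$, and $\mathbb P(\mathcal G^c)\le C/\beta\le C\eta$ by Markov's inequality. Taking expectations proves the theorem. ∎

## Appendix D. Proof of Theorem 3.

**The minimax bound.** We use Assouad's method. Let $l=\min(k,\lfloor d/2\rfloor)$ and $p=l(d-l)\ge dk/6$. Let $\tau=c_1/\sqrt n$ with $c_1$ small, and let $\varphi$ be the Frobenius projection onto the unit ball of the spectral norm. For $A\in\{-1,1\}^{(d-l)\times l}$, define
$$W_A=\frac B2\begin{pmatrix}I_l\\ \varphi(\tau A)\end{pmatrix},$$
completed by zero columns so that $W_A\in\mathcal W_k$.

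If $A$ and $A'$ differ in one entry, then $\|M_A-M_{A'}\|_F\le2B^2\tau$. By Lemma 8 and Pinsker's inequality, the two sample distributions are within $1/2$ in total variation. For uniformly distributed $A$, every randomized estimator of $A$ thus has expected Hamming error at least $p/4$.

Call $A$ good if $\tau\|A\|_2\le1$. The mean of $\|A\|_2$ is at most $C\sqrt d$, and $n\ge d$, so $A$ is good with probability at least $7/8$. The good matrices therefore contribute at least $p/8$ to the expected Hamming error.

Given a draw $W$ from the estimator, let $\hat A$ be a good matrix minimizing $\|\Omega-\Omega_{\hat A}\|_F$. For good $A$, looking at the off-diagonal block of $M_A$ gives
$$2\|\Omega-\Omega_A\|_F\ge\|\Omega_{\hat A}-\Omega_A\|_F\ge b^{-2}\|M_{\hat A}-M_A\|_F\ge c\tau\sqrt{\mathrm{Ham}(\hat A,A)}.$$
Since $D\ge\alpha Z^2/4$, the worst-case risk is at least $c\tau^2p\ge c'dk/n$.

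**The shrinkage bias.** The minimax bound proves the first assertion whenever $a$ exceeds a constant. Suppose then that $a\le a_0$, with $a_0\le1$ small. Take $M_0=B^2P$, with $P$ an orthogonal projection of rank $k$, and put $q=B^2/b$. Then
$$\operatorname{tr}(PM)\ge\operatorname{tr}(PQ)\ge kq-\sqrt k\,Z. \tag{D.1}$$
The identity $I-\Omega S=(\Omega_0-\Omega)\Sigma_0+\Omega(\Sigma_0-S)$ gives
$$|\operatorname{tr}[P(I-\Omega S)Q]|\le b\sqrt k\,Z+k\delta .$$
Apply Lemma 11 with $K=k$ or $K=\hat K$, divide by $nk$, and average over the data. With $u=\mathbb E\,\mathrm EZ/\sqrt k$ and $\nu=1/(ns^2)=\epsilon/a$, we obtain
$$\nu(q-u)\le\epsilon^2+bu+\mathbb E\delta\le bu+C\epsilon.$$
For small $a_0$, we have $C\epsilon\le\nu q/2$. Since $\nu\ge\theta\epsilon/2$,
$$u\ge\frac{q\nu}{2(\nu+b)}\ge c\min(1,\theta\epsilon).$$
By Lemma 8 and Jensen's inequality, the risk is at least $\alpha ku^2/4$. ∎

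## Appendix E. Proofs of the corollaries and of Proposition 7.

*Proof of Corollary 4.* Theorem 1 gives the upper bounds. Theorem 3 gives the lower bound on $\mathcal R^\circ$. It also gives the one on $\mathcal R$ when $\theta^2>c_2\beta$, for any fixed $c_2>0$. When $\theta^2\le c_2\beta$, we have $\xi\le\sqrt{c_2}+C_0^{-1/2}$. For small $c_2$ and large $C_0$, Theorem 2 and $k-1\ge k/2$ then give $\mathcal R(k)\ge dk\beta/(8n)$. ∎

*Proof of Corollary 5.* Here $\beta=\frac12\log(nd)+\log s^2\to\infty$, $\theta\to1$, $r\to0$ and $\xi\to0$. Since $k-1\ge k/2$, Theorems 1(ii) and 2 give $\mathcal R(k)\sim d(k-1)\beta/(2n)$. Theorems 1(i) and 3 give the order of $\mathcal R^\circ(k)$. ∎

*Proof of Corollary 6.* Both choices in (i) have $\beta=C_0$ and $\theta\le2$, so Theorem 1 applies.

For (ii), suppose that $a\to0$ along a subsequence. Then Theorem 3 gives $n\mathcal R(k)/(dk)\ge c\min(n/d,\theta^2)\to\infty$. Suppose instead that $a\to\infty$ along a subsequence. Put $\beta=\min(\log a,\sqrt{n/d})$ and $\gamma=\beta-\log a\le0$. Nonincreasing weights satisfy the condition of Theorem 2 with this $\gamma$. Since $\beta\to\infty$ and $\xi\to0$, we again get $n\mathcal R(k)/(dk)\to\infty$. ∎

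*Proof of Proposition 7.* We may assume $r_n\le kq^2/16$, where $q=B^2/b$. Lemma 8 gives $\mathrm EZ\le2\sqrt{r_n}$, so (D.1) gives $\mathrm E\operatorname{tr}M\ge kq/2$. The Donsker–Varadhan inequality, applied to $\operatorname{tr}M/(4s^2)$, yields
$$nr_n\ge\mathrm{KL}(\rho,\Pi_k)\ge\frac{\mathrm E\operatorname{tr}M}{4s^2}-\frac{dk}2\log2\ge\frac{kq}{8s^2}-dk.$$
Divide by $n$ and use $1/(ns^2)=a^{-1}\sqrt{d/n}$. ∎
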